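# A Short Coverage Proof for Neurosymbolic Programs via Uniform Failure Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Programs that call machine learning models can be made to output sets that contain the correct answer with high probability. Ramalingam, Park, and Bastani achieve this by combining conformal prediction with abstract interpretation, and their main theorem establishes coverage for imperative programs with while loops. We give a short proof of this theorem. The idea is to collect the data samples on which a program fails for *some* abstract input. These sets satisfy one inclusion for each language construct, and coverage follows by a union bound. The proof never considers the distribution of an abstract store, and it needs neither a limit of probabilities nor termination.

## 1 Introduction

Machine learning models increasingly serve as subroutines of ordinary programs, so their mistakes can change a program's output. Conformal prediction [9] addresses this problem for a single model by replacing its prediction with a set that misses the true label with probability at most $\epsilon$. Ramalingam, Park, and Bastani [6] extend this guarantee, called *coverage*, to whole programs by propagating the sets with abstract interpretation [4].

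Their most general result, [6, Theorem 5.1], allows conditionals and while loops. A proof must deal with three issues:

- **Shared data:** Every model call uses the same calibration examples, so the abstract store entering a statement is correlated with the data that the statement uses.
- **Control flow:** Only some of the calibration examples reach a given call.
- **Unbounded iteration:** A loop can make arbitrarily many calls.

The proof in [6] uses nine lemmas. It carries the joint law of the abstract store and the data through the program, splits the accumulated error conditionally across branches, and handles loops by a limiting argument that relies on termination.

We instead quantify over the abstract input *inside* the failure event. The resulting *failure set* is a set of concrete samples, so correlations with the abstract store play no role. The failure set of a compound statement lies in a countable union of preimages of the failure sets of its parts, and the error budgets of these parts sum to $\epsilon$. Our contributions are:

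- A proof of coverage for programs with loops, consisting of two elementary lemmas and four set inclusions (Section 5 and Appendix A.2).
- A stronger conclusion: one exceptional set works for all abstract inputs at once, whether or not the program terminates (Theorem 5.1).
- A derivation of the statements in [6] from this conclusion (Corollary 5.2), with an example showing that their conditional form needs a hypothesis on the abstract input when scores are not constant.

## 2 Motivating Example

Consider the running example of [6]. It starts from $v=k=0$ and reads a list $x$ of digit images until it finds a digit larger than five:

$$\textbf{while } v\le 5 \textbf{ do } \big(v:=\widehat f(x,k);\ k:=k+1\big).$$

If the loop has error budget $\epsilon$, the classifier call in round $j=0,1,\dots$ gets budget $\epsilon/2^{j+2}$. This call is calibrated on the lists whose true execution reaches round $j$.

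Let $E_j$ be the event that the true execution of the test list reaches round $j$ and that the prediction set for this round misses its digit. Whether a list reaches round $j$ depends on that list alone, so the lists that reach it are i.i.d., and $\mathbb P[E_j]\le\epsilon/2^{j+2}$. Outside $\bigcup_j E_j$, the abstract execution contains the true one in every round. It may also explore rounds that the true execution never enters, but these only enlarge its output. No $E_j$ mentions an abstract store, and the general proof is arranged to keep this feature.

## 3 Background

*Abstract interpretation.* An abstract domain is a lattice in which ascending chains stabilize, so countable joins exist. A Galois connection $(\alpha,\gamma)$ relates it to sets of concrete values. In particular, $x\in\gamma(\alpha(x))$, the map $\gamma$ is monotone, and $\gamma(a)\cap\gamma(a')\subseteq\gamma(a\sqcap a')$.

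Each program component $f$ has a ground truth function $f^*$. An *ordinary* component has $f^*=f$ and comes with a transformer $f^\#$ such that $x\in\gamma(a)$ implies $f(x)\in\gamma(f^\#(a))$, and likewise for several arguments. For a *machine learning* component, $f^*$ returns the true label. All concrete functions are measurable.

*Conformal prediction.* A conformal subroutine $C_\epsilon$ takes a fixed scoring function $g$, a list of labeled examples, and a new input, and returns an abstract value. As in [6], we require that for all $\epsilon\ge0$, $m\ge0$, and i.i.d. pairs $(u_0,y_0),\dots,(u_m,y_m)$,

$$\mathbb P\Big[y_0\notin\gamma\Big(C_\epsilon\big(g,(u_i,y_i)_{i=1}^m\big)(u_0)\Big)\Big]\le\epsilon. \tag{1}$$

Here and in the statements below, coverage events are assumed to be measurable.

The *standard subroutine* sets $k=\min\{m,\lfloor\epsilon(m+1)\rfloor\}$ and takes $\tau$ to be the $k$th smallest calibration score $g(u_i,y_i)$, with $\tau=-\infty$ if $k=0$. It returns $\alpha(\{y: g(u_0,y)\ge\tau\})$. It misses only if fewer than $k$ of the other scores are at most the score of example $0$. At most $k$ of the $m+1$ examples can have this property, so (1) follows by symmetry.

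## 4 Framework for Loop-Free Programs

We first recall the easier case of expressions $p::=X\mid f(p_1,\dots,p_k)$. The ground truth semantics $[\![p]\!]^*$ evaluates each $f$ as $f^*$. Given a test input $x_0$, calibration inputs $x_1,\dots,x_n$, and a fixed score $g_p$, the *direct prediction* for $p$ is

$$D_\epsilon(p)=C_\epsilon\big(g_p,(x_i,[\![p]\!]^*x_i)_{i=1}^n\big)(x_0).$$

The conformal semantics $[\![p]\!]^C_\epsilon$ is $\alpha(x_0)$ if $p=X$, and $D_\epsilon(p)$ if the outermost component of $p$ is a machine learning component. Otherwise it is

$$f^\#\big([\![p_1]\!]^C_{\epsilon_1},\dots,[\![p_k]\!]^C_{\epsilon_k}\big)\sqcap D_{\epsilon_0}(p),$$

for fixed budgets with $\epsilon_0+\dots+\epsilon_k\le\epsilon$. The following is [6, Theorem 4.1]. Appendix A.1 includes its proof, which is essentially the original one, for completeness.

**Theorem 4.1.** *If $x_0,\dots,x_n$ are i.i.d., then $\mathbb P\big[[\![p]\!]^*x_0\in\gamma([\![p]\!]^C_\epsilon)\big]\ge1-\epsilon$.*

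## 5 General Framework

### 5.1 Problem Formulation

*Programming language.* The imperative language of [6] is

$$p::=\vec x:=f(\vec x)\ \mid\ p;p\ \mid\ \textbf{if }x\textbf{ then }p\ \mid\ \textbf{while }x\textbf{ do }p.$$

Let $\Sigma$ be the measurable space of stores, so that $f^*:\Sigma\to\Sigma$. Let $\Sigma_\bot=\Sigma\cup\{\bot\}$, where $\bot$ stands for an execution that does not reach the current point, and put $f^*\bot=\bot$. For a guard $x$ and $b\in\{0,1\}$, the filter $\iota_b$ keeps a store with $\sigma(x)=b$ and sends everything else to $\bot$. The ground truth semantics is

$$\begin{aligned}
[\![\vec x:=f(\vec x)]\!]^*\sigma&=f^*\sigma,\\
[\![q;r]\!]^*\sigma&=[\![r]\!]^*[\![q]\!]^*\sigma,\\
[\![\textbf{if }x\textbf{ then }q]\!]^*\sigma&=[\![q]\!]^*\iota_1\sigma\ \sqcup\ \iota_0\sigma,\\
[\![\textbf{while }x\textbf{ do }q]\!]^*\sigma&=\textstyle\bigsqcup_{j\ge0}\iota_0T^j\sigma,\qquad\text{where }T=[\![q]\!]^*\circ\iota_1.
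\end{aligned}$$

All these maps fix $\bot$, so each join has at most one term other than $\bot$. The join equals that term, or $\bot$ if there is none. Each $[\![p]\!]^*$ is measurable, since it is built by composition and countable case distinction. If $p$ terminates, then $[\![p]\!]^*$ maps $\Sigma$ into $\Sigma$.

*Samples.* A *sample* is a tuple

$$\omega=(u_i,\sigma_i)_{i=0}^n\in\Omega=(U\times\Sigma_\bot)^{n+1}.$$

Here $\sigma_0$ is the unknown test store, $Z=(\sigma_1,\dots,\sigma_n)$ lists the calibration stores, and $u_i$ is a read-only input, such as an image, from a measurable space $U$. A map on $\Sigma_\bot$ acts on $Z$ and on $\omega$ store by store. The inputs never change, so we omit them from the notation for the semantics.

*Covering.* Adjoin a least element $\bot$ to the lattice of abstract stores, with $\gamma(\bot)=\emptyset$ and $f^\#\bot=\bot$. For an abstract store $a$, let $\iota_ba=a$ if $a$ allows the value $b$ for $x$, and $\iota_ba=\bot$ otherwise. We say that $a$ *covers* $\sigma$, written $\sigma\models a$, if $\sigma=\bot$ or $\sigma\in\gamma(a)$. The definitions give three rules:

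- **(S1)** If $\sigma\models a$, then $\iota_b\sigma\models\iota_ba$, and $f^*\sigma\models f^\#a$ for ordinary $f$.
- **(S2)** If $\sigma\models a$ and $\sigma\models a'$, then $\sigma\models a\sqcap a'$.
- **(S3)** If $s_j\models a_j$ for all $j$, and at most one $s_j\in\Sigma_\bot$ differs from $\bot$, then $\bigsqcup_js_j\models\bigsqcup_ja_j$.

### 5.2 Conformal Semantics

The conformal semantics of [6] acts on pairs $z=(a,Z)$, with filters and joins taken componentwise. A component $f$ with score $g_f$ is calibrated on the examples that reach it:

$$\widetilde f_\epsilon(Z)=C_\epsilon\big(g_f,(u_i,f^*\sigma_i)_{i\ge1,\ \sigma_i\ne\bot}\big)(u_0).$$

An assignment produces $a'=\widetilde f_\epsilon(Z)$ for a machine learning component. For an ordinary component it produces $a'=f^\#a$, or $a'=f^\#a\sqcap\widetilde f_\epsilon(Z)$ if direct prediction is enabled. Then

$$\begin{aligned}
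[\![\vec x:=f(\vec x)]\!]^C_\epsilon z&=(a',f^*Z),\\
[\![q;r]\!]^C_\epsilon z&=[\![r]\!]^C_{\epsilon/2}[\![q]\!]^C_{\epsilon/2}z,\\
[\![\textbf{if }x\textbf{ then }q]\!]^C_\epsilon z&=[\![q]\!]^C_\epsilon\iota_1z\ \sqcup\ \iota_0z,\\
[\![\textbf{while }x\textbf{ do }q]\!]^C_\epsilon z&=\textstyle\bigsqcup_{j\ge0}\iota_0z_j,\qquad\text{where }z_0=z,\ \ z_{j+1}=[\![q]\!]^C_{\epsilon/2^{j+1}}\iota_1z_j.
\end{aligned}$$

The semantics displayed in [6] is the case where $U$ is a single point and every score is the constant $0$. Input-dependent scores and direct prediction are described there as extensions, and we treat all three together.

In [6], a loop is defined as the limit of the iterates $h_0=\bot$ and

$$h_{m+1}(z,\epsilon)=h_m\big([\![q]\!]^C_{\epsilon/2}\iota_1z,\ \epsilon/2\big)\sqcup\iota_0z.$$

Unfolding gives $h_m(z,\epsilon)=\bigsqcup_{j<m}\iota_0z_j$, so the two definitions agree. The same unfolding applies to the ground truth semantics.

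Erasing the abstract component from the four conformal equations leaves the four ground truth equations, applied to each calibration store. By structural induction, we can therefore write

$$[\![p]\!]^C_\epsilon(a,Z)=\big([\![p]\!]^\#_\epsilon(a,Z),\ [\![p]\!]^*Z\big), \tag{2}$$

where $[\![p]\!]^\#_\epsilon(a,Z)$ denotes the abstract output. The main result is proved in Appendix A.2.

**Theorem 5.1.** *For every program $p$ and every $\epsilon\ge0$, there is a measurable set $E\subseteq\Omega$ with the following properties. First, $\mu^{n+1}(E)\le\epsilon$ for every probability measure $\mu$ on $U\times\Sigma_\bot$. Second, for every $\omega\notin E$ and every abstract store $a$,*

$$\sigma_0\models a\quad\Longrightarrow\quad[\![p]\!]^*\sigma_0\models[\![p]\!]^\#_\epsilon(a,Z). \tag{3}$$

The guarantees of [6] concern a random abstract input. They follow directly, as shown in Appendix A.3.

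**Corollary 5.2.** *Let $p$ terminate. Let $(a,\omega)$ have any joint law under which the $n+1$ examples are i.i.d. with stores in $\Sigma$. Define the events*

$$A=\{\sigma_0\in\gamma(a)\},\qquad G=\big\{[\![p]\!]^*\sigma_0\in\gamma([\![p]\!]^\#_\epsilon(a,Z))\big\}.$$

*Then $\mathbb P[A\setminus G]\le\epsilon$, and hence $\mathbb P[G]\ge\mathbb P[A]-\epsilon$. If $\mathbb P[A]>0$, then*

$$\mathbb P[G\mid A]\ge1-\epsilon \tag{4}$$

*holds in each of the following cases:*

1. *The scores are constant, and the subroutine depends on its calibration examples only through their scores, as the standard one does.*
2. *The scores and the subroutine are arbitrary, and $A$ is independent of $\omega$. This includes $\mathbb P[A]=1$, and in particular $a=\alpha(\sigma_0)$.*

Case 1 is [6, Theorem 5.1] for the semantics displayed there. The proof given in [6] applies to general scores and subroutines: it establishes the additive bound, and then uses it with no input error, that is, with $\mathbb P[A]=1$. Corollary 5.2 contains both of these conclusions as well.

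*Example.* For nonconstant scores, (4) is false without a hypothesis on $A$. Take one variable, the abstract domain $\{\emptyset,\{0\},\mathbb R\setminus\{0\},\mathbb R\}$, and a single machine learning assignment whose ground truth is the identity. Give the label $0$ score $1$ and all other labels score $0$. Use the standard subroutine with $n=1$ and $\epsilon=1/2$, so the output is $\{0\}$ if $\sigma_1=0$ and $\mathbb R$ otherwise. Let each store be $0$ with probability $3/4$ and $1$ otherwise, and fix $a=\mathbb R\setminus\{0\}$. Then $\mathbb P[G\mid A]=\mathbb P[\sigma_1=1]=1/4<1-\epsilon$.

## 6 Related Work

*Neurosymbolic programs.* The language, both semantics, and the coverage theorems are due to Ramalingam, Park, and Bastani [6], and we know of no other proof of their theorem for loops. Their argument also uses structural induction, identity (2), and the fact that filtering preserves i.i.d. sampling. The new step here is the induction hypothesis, which removes the abstract store from the probability space. Later work uses conformal semantics for program synthesis [1] and for code written by language models [5], and studies consistent prediction sets for concept-based models [3].

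*Conformal prediction.* Lemma A.2 is the usual validity argument for Mondrian conformal prediction [7, 9], where the category of an example is whether it reaches the call. Bounding the probability of an event under all i.i.d. laws at once, as our rare sets do, is the idea behind Vovk's upper i.i.d. probability [8].

*Verification of probabilistic programs.* Separating deterministic reasoning from the addition of failure probabilities is the principle of the union bound logic of Barthe et al. [2]. Its judgments say that for each initial state, the postcondition holds with high probability. This order of quantifiers suffices when statements draw fresh randomness. Here all statements share one sample, so we use the opposite order.

## 7 Conclusion

Coverage for conformal neurosymbolic programs reduces to four inclusions between sets of concrete samples. Once the abstract input is quantified inside the failure event, a conditional contributes a preimage, and a sequence or a loop contributes a union of preimages. The resulting guarantee holds for all abstract inputs simultaneously, including those computed from the calibration data by another module.

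## A Theoretical Guarantees

### A.1 Proof of Theorem 4.1

Unfolding $[\![p]\!]^C_\epsilon$ gives a fixed finite list of direct predictions whose budgets sum to at most $\epsilon$. Each is built from i.i.d. pairs. By (1) and a union bound, with probability at least $1-\epsilon$ every one of them contains the true value of its subexpression. On this event, containment propagates to the root, because $x_0\in\gamma(\alpha(x_0))$ and both transformers and meets preserve containment. ∎

### A.2 Proof of Theorem 5.1

Call a subset of $\Omega$ *$\epsilon$-rare* if it is contained in a measurable set $E$ with $\mu^{n+1}(E)\le\epsilon$ for every probability measure $\mu$ on $U\times\Sigma_\bot$.

**Lemma A.1.** *Suppose that, for countably many $j$, the set $B_j$ is $\epsilon_j$-rare and the map $T_j:\Sigma_\bot\to\Sigma_\bot$ is measurable. Then $\bigcup_jT_j^{-1}B_j$ is $(\sum_j\epsilon_j)$-rare.*

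*Proof.* Let $E_j\supseteq B_j$ witness that $B_j$ is rare. If $\omega$ is an i.i.d. sample, then so is $T_j\omega$, and hence $\mathbb P[T_j\omega\in E_j]\le\epsilon_j$. Sum over $j$. ∎

**Lemma A.2.** *The set $M(f,\epsilon)=\{\omega: f^*\sigma_0\not\models\widetilde f_\epsilon(Z)\}$ is $\epsilon$-rare.*

*Proof.* Partition $\Omega$ according to $I=\{i:\sigma_i\ne\bot\}$. A part with $0\notin I$ is disjoint from $M(f,\epsilon)$. On a part with $0\in I$, the set $M(f,\epsilon)$ is the measurable event in (1) for the pairs $(u_i,f^*\sigma_i)$ with $i\in I$. Conditionally on such a part of positive probability, the examples indexed by $I$ are i.i.d. with law $\mu(\,\cdot\mid\sigma\ne\bot)$, so (1) bounds the conditional probability of $M(f,\epsilon)$ by $\epsilon$. Average over $I$. ∎

Define the *failure set*

$$B(p,\epsilon)=\{\omega\in\Omega:\ \text{(3) fails for some abstract store }a\}.$$

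Theorem 5.1 is exactly the following statement.

**Lemma A.3.** *For all $p$ and $\epsilon\ge0$, the set $B(p,\epsilon)$ is $\epsilon$-rare.*

*Proof.* With $T=[\![q]\!]^*\circ\iota_1$, we claim that

$$\begin{aligned}
B(\vec x:=f(\vec x),\ \epsilon)&\subseteq M(f,\epsilon),\\
B(q;r,\ \epsilon)&\subseteq B(q,\epsilon/2)\ \cup\ ([\![q]\!]^*)^{-1}B(r,\epsilon/2),\\
B(\textbf{if }x\textbf{ then }q,\ \epsilon)&\subseteq\iota_1^{-1}B(q,\epsilon),\\
B(\textbf{while }x\textbf{ do }q,\ \epsilon)&\subseteq\textstyle\bigcup_{j\ge0}(\iota_1T^j)^{-1}B(q,\epsilon/2^{j+1}),
\end{aligned} \tag{5}$$

where $M(f,\epsilon)$ is read as $\emptyset$ if the assignment uses no predictor. The budgets on each right-hand side sum to $\epsilon$. Given (5), the lemma therefore follows from Lemmas A.1 and A.2 by structural induction on $p$.

To check an inclusion, fix $\omega$ outside its right-hand side and any $a$ with $\sigma_0\models a$. We show that the abstract output covers the true output.

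*Assignment.* Each of $f^\#a$ and $\widetilde f_\epsilon(Z)$, when it is used, covers $f^*\sigma_0$: the first by (S1), and the second because $\omega\notin M(f,\epsilon)$. By (S2), so does their meet.

*Sequence.* Since $\omega\notin B(q,\epsilon/2)$, the abstract store $a_1=[\![q]\!]^\#_{\epsilon/2}(a,Z)$ covers $[\![q]\!]^*\sigma_0$. Since $[\![q]\!]^*\omega\notin B(r,\epsilon/2)$, implication (3) holds for $r$ at this sample with every abstract input, including $a_1$. Thus

$$[\![r]\!]^*[\![q]\!]^*\sigma_0\models[\![r]\!]^\#_{\epsilon/2}(a_1,[\![q]\!]^*Z).$$

By (2), the right-hand side is the abstract output of $q;r$.

*Conditional.* By (S1), $\iota_b\sigma_0\models\iota_ba$ for $b=0,1$. Since $\iota_1\omega\notin B(q,\epsilon)$, we get

$$[\![q]\!]^*\iota_1\sigma_0\models[\![q]\!]^\#_\epsilon(\iota_1a,\iota_1Z).$$

Join this with $\iota_0\sigma_0\models\iota_0a$ using (S3).

*While loop.* By (2), the iterates have the form $z_j=(a_j,T^jZ)$, with $a_0=a$. We show that $T^j\sigma_0\models a_j$ for all $j$. This holds for $j=0$. If it holds for $j$, then $\iota_1T^j\sigma_0\models\iota_1a_j$ by (S1). Since $\iota_1T^j\omega\notin B(q,\epsilon/2^{j+1})$, it follows that

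$$T^{j+1}\sigma_0=[\![q]\!]^*\iota_1T^j\sigma_0\ \models\ [\![q]\!]^\#_{\epsilon/2^{j+1}}(\iota_1a_j,\iota_1T^jZ)=a_{j+1}.$$

Now (S1) and (S3) give $\bigsqcup_j\iota_0T^j\sigma_0\models\bigsqcup_j\iota_0a_j$, as required. ∎

### A.3 Proof of Corollary 5.2

Since $p$ terminates, $[\![p]\!]^*\sigma_0\ne\bot$. Theorem 5.1 therefore gives

$$A\setminus G\subseteq A\cap\{\omega\in E\}.$$

The event on the right has probability at most $\epsilon$. In case 2 it has probability at most $\epsilon\,\mathbb P[A]$, which proves (4).

In case 1 we may assume $\epsilon<1$, since (4) is otherwise vacuous. For a given number of calibration examples, the prediction at an input $u$ does not depend on those examples. Applying (1) to the point mass at $(u,y)$ shows that, at any budget below $1$, this prediction contains every label $y$. Hence $M(f,\eta)=\emptyset$ for all $\eta\le\epsilon$. Induction using (5) gives $B(p,\epsilon)=\emptyset$, so $A\subseteq G$ and (4) holds. ∎
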